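# Sparse regularization with randomized SVD: sharp rates and a gain over the exact SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the exact truncated singular value decomposition (SVD) is the ideal that the randomized SVD (RSVD) should approach when a discrete inverse problem is reduced to rank $l$. For sparse solutions it is not. We consider solutions in a Besov-type $\ell_p$ ball, $0<p\le1$, and matrices that are comparable, in the sense of a link condition, to a diagonal matrix with sufficiently fast polynomial decay. For large matrices we determine the order of the smallest error attainable from the reduced data. We do this for bounded noise and, apart from two borderline values of the smoothness, for white noise.

Suppose also that the singular vectors are localized in scale, as for a convolution in a band-limited wavelet basis. Then the RSVD is never worse in order than the exact SVD of the same rank, and for small noise it is better by a power of $l$. For bounded noise, the rate is attained by Tikhonov regularization of the reduced system with a Besov penalty, and each power iteration reduces the gain. For white noise and smoothness above an explicit threshold, the RSVD is order optimal among all nonadaptive linear compressions. It then retains the full-data minimax rate at a polynomially smaller rank than the exact SVD.

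## 1. Introduction

Let $Ax=b$ be an ill-conditioned system obtained by discretizing an inverse problem, where $A\in\mathbb R^{m\times n}$, $m\ge n$, and $b$ is noisy. When the SVD of $A$ is too expensive, Xiang and Zou [21] proposed to compute a rank-$l$ approximation $\tilde A=U\Sigma V^T=UU^TA$ by the RSVD [8] and to solve

$$\min_u\{\|\tilde Au-b\|^2+\mu^2\|u\|^2\}.\tag{1}$$

For a given $\mu$, the minimizer depends on $b$ only through the $l$ numbers $\hat b=U^Tb$. The exact SVD would keep $U_l^Tb$ instead, where $U_l$ contains the leading $l$ left singular vectors.

It is suggested in [21] that randomness is helpful for noisy data. The analysis there, however, treats it only as a source of error, and so does later work on the RSVD for regularization [3, 13, 15, 22]. These estimates improve as $\tilde A$ approaches the truncated SVD, which is also the purpose of power iterations [8, 18]. Sharp bounds for the low-rank approximation error itself are given in [5]. This leaves a basic question: *can $U^Tb$ contain more information about $x$ than $U_l^Tb$?*

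Problem (1) cannot reveal such a gain, because its solution lies in the range of $V$. But the tests in [21] include a spiky and a discontinuous solution, and for such solutions one would use a sparsity penalty. We shall show that the answer is then positive.

Our assumptions are stated in section 2.2. Roughly, $A$ acts like $\mathrm{diag}(j^{-a})$, the RSVD makes $q$ passes over $A$ with $(q-1)a>1/2$, and $n$ exceeds a certain power of $l$. The solution has $\ell_p$ norm at most $2^{-\nu r}$ on the $\nu$th dyadic block of indices, where $r>0$ and $0<p\le1$. Statements about the exact SVD also assume that the singular vectors are localized in scale. Put $\gamma=1/p-1/2$.

For noise of norm at most $\delta\le l^{-r-a}$, the smallest worst-case error has order $l^{-r}$ for the exact SVD. For the RSVD it has, with high probability, the order

$$l^{-r}\,\big(\delta\, l^{r+a}+l^{-\gamma}\big)^{r/(r+qa)}\tag{2}$$

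(theorem 1). For small $\delta$ the second factor is a negative power of $l$, and its exponent shrinks with every additional pass.

For white noise of level $\epsilon$ we find the order of the minimax root mean square error, except at two values of $r$ (theorem 2). If $rp>qa(2-p)$, no nonadaptive compression to $l$ numbers has a smaller order of error than the RSVD. The rank $l_*\asymp\epsilon^{-1/(r+a+1/p)}$ then preserves the rate of the full data, whereas the exact SVD needs a rank of order at least $l_*^{1+\gamma/r}$ (corollary 1).

The reason is that the range of $U$ leaks into the trailing singular directions. Perturbation theory counts this leakage as an error. It also makes $\hat b$ a compressed measurement of the fine scales, which the exact SVD discards.

That random measurements can beat linear approximation on $\ell_p$ balls goes back to Kashin [16] and underlies compressed sensing [6]. The closest result is that of Hinrichs, Prochno and Sonnleitner [11], who treat weighted $\ell_p$ balls with isotropic Gaussian measurements and exact data. Compressed sensing for ill-posed problems is studied in [1, 10], and sketching of constrained least squares in [17]. The rates with full data are classical [4]; see [12] for variational methods. In our setting the covariance of the measurements is dictated by the RSVD and decays with the singular values. This leads to the exponents in (2) and theorem 2, which to our knowledge are new, as is the comparison with the exact SVD.

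The algorithms are described in section 2 and analyzed in section 3. Examples follow in section 4.

## 2. Algorithms and assumptions

### 2.1. The randomized SVD

Let $A$ have full column rank, and let $q\ge2$ be even. The case $q=2$ below is algorithm 2 of [21]. Each power iteration increases $q$ by two.

**Algorithm 1** (RSVD with $q$ passes).

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times l}$.
2. Form $Y=(AA^T)^{q/2-1}A\Omega$ and an orthonormal basis $Q$ of its range.
3. Compute the SVD $Q^TA=W\Sigma V^T$ and set $U=QW$.

Write $M=(A^TA)^{q/2}$. Then

$$Y^TA=\Omega^TM,\qquad Y^Tb=\Omega^Tz,\qquad z:=MA^\dagger b.\tag{3}$$

Almost surely $Y$ has rank $l$ and the same range as $U$. Given $A$ and $\Omega$, knowing $\hat b$ is therefore the same as knowing $\Omega^Tz$.

### 2.2. Matrices, solutions and minimal errors

We think of $x$ as a vector of wavelet coefficients, ordered from coarse to fine. Let $D=\mathrm{diag}(j^{-a})_{j\le n}$ and $\kappa\ge1$. Our standing assumption is the following link condition.

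**(A)** $(q-1)a>1/2$, and $\kappa^{-1}\|D^qu\|\le\|Mu\|\le\kappa\|D^qu\|$ for all $u\in\mathbb R^n$.

For the exact SVD only, we use a localization condition.

**(B)** The $i$th right singular vector of $A$ vanishes in all coordinates $j>\kappa i$.

Both conditions hold for diagonal matrices with entries of order $j^{-a}$ and for the convolutions in section 4, provided $(q-1)a>1/2$.

Fix $r>0$ and $0<p\le1$, and put $\gamma=1/p-1/2$. With the levels $\Lambda_\nu=\{j:2^\nu\le j<2^{\nu+1}\}$, define

$$\|x\|_{r,p}=\max_{\nu\ge0}2^{\nu r}\|x_{\Lambda_\nu}\|_p,\qquad K=\{x:\|x\|_{r,p}\le1\}.$$

Subscripts such as $\Lambda_\nu$, $\le t$ and $>t$ denote restriction to these coordinates, and $P_S$ is the coordinate projection onto $S$.

Throughout, $c$, $C$, $l_0$ and $\epsilon_0$ are positive constants depending only on $a,q,r,p,\kappa$, and $\asymp$ means equality up to such constants. We always take $l_0\le l\le n$ unless stated otherwise. *With high probability* means with probability at least $1-Ce^{-cl}$.

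The functional $\|\cdot\|_{r,p}$ is a quasi-norm with constant $2^{1/p-1}$. Hölder's inequality and a geometric sum give, for $t>0$,

$$\|x_{>t}\|\le Ct^{-r}\|x\|_{r,p},\qquad \|x_{\le t}\|_{r,p}\le t^{r+\gamma}\|x\|,\qquad \|e_j\|_{r,p}\le j^r.\tag{4}$$

Since $s\mapsto s^{1/q}$ is operator monotone and inversion reverses the Loewner order, (A) implies

$$A^TA\asymp D^2,\qquad (A^TA)^{-1}\asymp D^{-2},\qquad M^{-2}\asymp D^{-2q}\tag{5}$$

in that order. In particular, $\sigma_j(A)\asymp j^{-a}$.

A *compression* is an $m\times l$ matrix $Z$ with orthonormal columns. It may depend on $A$ and may be random, but it is chosen without seeing $b$. For bounded noise, and for each realization of $Z$, define

$$\mathcal E(Z,\delta)=\inf_\psi\ \sup_{x\in K,\ \|b-Ax\|\le\delta}\|\psi(Z^Tb)-x\|.$$

For white noise, let $b=Ax+\epsilon g$ with $g\sim N(0,I_m)$ independent of $Z$, and define

$$\mathcal R(Z,\epsilon)=\inf_\psi\ \sup_{x\in K}\big(\mathbb E\|\psi(Z^Tb)-x\|^2\big)^{1/2}.$$

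The expectation is over both $g$ and $Z$. In both definitions $\psi$ may use $A$, $Z$ and the random numbers that generated $Z$. The worst $x$ may depend on $\Omega$ in $\mathcal E$, but not in $\mathcal R$.

The lower bounds need enough fine scales. For them we assume

$$n\ge6\,l^{\,1+1/(p(r+qa))}.\tag{6}$$

### 2.3. Regularized solutions from the reduced data

The reduced system will turn out to behave like a diagonal system with entries $\tau(j)$, where

$$\tau(t)=\min\{t^{-a},\ l^{(q-1)a}t^{-qa}\}.$$

For $s>0$, let $J(s)$ be the solution of $J^{-r}\tau(J)=s$, and put

$$\varphi(s)=J(s)^{-r}=\max\Big\{s^{r/(r+a)},\ \big(s\,l^{-(q-1)a}\big)^{r/(r+qa)}\Big\}.\tag{7}$$

For bounded noise we only change the penalty in (1). Let $\delta_l=\delta+l^{-r-a-\gamma}$.

**Algorithm 2** (bounded noise).

1. Compute $U,\Sigma,V$ by algorithm 1, and set $\hat b=U^Tb$.
2. Choose $\mu>0$ with $\delta\le\mu\le\delta_l$.
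3. Return a minimizer $x_\mu$ of $\|\Sigma V^Tu-\hat b\|^2+\mu^2\|u\|_{r,p}^2$.

The last step involves only an $l\times n$ matrix and needs no further access to $A$. It is convex for $p=1$. For $p<1$ our estimates concern a global minimizer.

For white noise, put

$$\eta=\epsilon+l^{-r-a-1/p},\qquad L=\log(1/\eta),\qquad N=\eta^{-1/(r+a+1/p)},\qquad J=J(\eta\sqrt L).\tag{8}$$

Let $k(l)=\lfloor l/(144\kappa^4)\rfloor$. Split $\Omega=[\Omega_1,\Omega_2]$ into $l_1=\lfloor l/2\rfloor$ and $l_2=l-l_1$ columns. The constant $C_1$ below is fixed in the proof of theorem 2.

**Algorithm 3** (white noise).

1. Let $x^1$ minimize $\|\Omega_1^T(Mu-z)\|$ subject to $\|u_{>k(l_1)}\|_{r,p}\le1$.
2. Form $y=x^1+l_2^{-1}M^{-1}\Omega_2\Omega_2^T(z-Mx^1)$.
3. Keep $y_j$ for $j\le N$ and set it to zero for $j>J$. For $N<j\le J$, soft-threshold it at $\theta_j=C_1\eta\,\tau(j)^{-1}\sqrt{\log(j/N)}$.
4. Return the projection $\hat x$ of the result onto the Euclidean ball of radius $\max_{u\in K}\|u\|$.

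Step 2 is a debiasing step as in [14], and step 3 is level-dependent thresholding as in [4]. By (3), the algorithm sees $b$ only through $\hat b$. Unlike algorithm 2, it needs a solve with $M$. This is cheap for diagonal or circulant problems. In general, its purpose is to establish how much information $\hat b$ contains.

## 3. Error estimates

We first describe what the sketch retains and then treat the two noise models. Let $\mathcal W(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ denote the Gaussian width of a set $T$. The following facts are standard.

**Lemma 1** ([7]; [6, theorems 9.21 and 9.26]; [8, propositions 10.1 and 10.3]). *Let $G$ be an $n\times l$ standard Gaussian matrix, $B$ a fixed matrix, $T$ a fixed subset of the unit sphere, and $t\ge0$. Each of the inequalities*

$$\inf_{y\in T}\|G^Ty\|\ge\sqrt{l-1}-\mathcal W(T)-t,$$

$$\|BG\|\le\|B\|_F+(\sqrt l+t)\|B\|,\qquad \sigma_{\min}(G)\ge\sqrt n-\sqrt l-t$$

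*holds with probability at least $1-e^{-t^2/2}$.*

We also use $\mathcal W(BT)\le\|B\|\mathcal W(T)$ for bounded sets $T$, which follows from the Sudakov–Fernique inequality [19].

### 3.1. What the sketch retains

The next proof uses a cone with logarithmic weights, an idea familiar from the sorted $\ell_1$ norm [2].

**Lemma 2.** *Assume (A), and let $k=k(l)$. With high probability, every $h\in\mathbb R^n$ satisfies*

$$\|D^qh\|\le C\big(l^{-1/2}\|\Omega^TMh\|+l^{-r-qa-\gamma}\|h_{>k}\|_{r,p}\big).\tag{9}$$

*The same holds for $q=0$ and $M=I$.*

**Proof.** Put $t_j=2\sqrt{\log(j/k)}$ and $|y|_*=\sum_{j>k}t_j|y_j|$. Let $T=\{y:\|y\|\le1,\ |y|_*\le\sqrt k\}$. For $y\in T$,

$$\langle g,y\rangle\le\Big(\sum_{j\le k}g_j^2+\sum_{j>k}(|g_j|-t_j)_+^2\Big)^{1/2}+\sqrt k .$$

Since $\mathbb E(|g_j|-t_j)_+^2\le e^{-t_j^2/2}=(k/j)^2$, we obtain $\mathcal W(T)\le3\sqrt k$.

Consider first the vectors $h\ne0$ with $|D^qh|_*\le\sqrt k\|D^qh\|$. By (A), the corresponding unit vectors $Mh/\|Mh\|$ lie in $\kappa MD^{-q}T$. This set has width at most $3\kappa^2\sqrt k\le\sqrt l/4$. By lemma 1 with $t=\sqrt l/4$, with high probability all these $h$ satisfy $\|\Omega^TMh\|\ge\frac14\sqrt l\,\|Mh\|$. This gives (9) for them.

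For any other $h\ne0$, the vector $y=D^qh$ satisfies $\sqrt k\|y\|<|y|_*$. With $\vartheta=1/(2\gamma)\in(0,1]$, Hölder's inequality gives $\|u\|_1\le\|u\|^{1-\vartheta}\|u\|_p^\vartheta$. Applying it on each level yields

$$|y|_*\le\|y\|^{1-\vartheta}\sum_{\nu:\,2^{\nu+1}>k}2\sqrt{\log(2^{\nu+1}/k)}\ \big(2^{-\nu(r+qa)}\|h_{>k}\|_{r,p}\big)^\vartheta\le C\|y\|^{1-\vartheta}\big(k^{-r-qa}\|h_{>k}\|_{r,p}\big)^\vartheta .$$

Hence $\|y\|\le Ck^{-r-qa-\gamma}\|h_{>k}\|_{r,p}$, which proves (9). The argument is unchanged for $q=0$. □

For $q=0$, lemma 2 bounds the radius of a random section of $K$ of codimension $l$ by $Cl^{-r-\gamma}$. This is free of the logarithmic factors that appear for $p\le1$ in [11, theorems A and B].

Noise will enter through the matrix

$$B=MP_{>k}A^\dagger=(MD^{-q})(D^{q-1}P_{>k})(DA^\dagger).$$

The outer factors are bounded by (A) and (5). Since $(q-1)a>1/2$,

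$$\|B\|\le Cl^{-(q-1)a},\qquad \|B\|_F\le Cl^{1/2-(q-1)a}.\tag{10}$$

**Lemma 3.** *Assume (A), and let $\mathcal T=\mathrm{diag}(\tau(j))$. With high probability, every $h\in\mathbb R^n$ satisfies*

$$\|\mathcal Th\|\le C\big(\|U^TAh\|+l^{-r-a-\gamma}\|h\|_{r,p}\big).\tag{11}$$

*If $5l\le n$ and $\mathcal I=\{l+1,\dots,5l\}$, then with high probability*

$$\Omega^TMP_{\mathcal I}M\Omega\succeq c\,l^{1-2qa}I.\tag{12}$$

**Proof.** By (10) and lemma 1, $\|\Omega^TB\|\le Cl^{1/2-(q-1)a}$ with high probability. Assume this and (9).

Given $h$, put $w=A^\dagger UU^TAh$. The range of $U$ lies in that of $A$, so $Aw=UU^TAh$. It follows that $\|Dw\|\le C\|U^TAh\|$ and $\Omega^TM(h-w)=Y^T(I-UU^T)Ah=0$. Therefore

$$\|\Omega^TM(h-w_{\le k})\|=\|\Omega^TB\,UU^TAh\|\le Cl^{1/2-(q-1)a}\|U^TAh\|.$$

The vectors $h-w_{\le k}$ and $h$ agree beyond the index $k$. Thus (9) gives

$$l^{(q-1)a}\|D^q(h-w_{\le k})\|\le C\big(\|U^TAh\|+l^{-r-a-\gamma}\|h\|_{r,p}\big).$$

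By the definition of $\tau$, we have $\|\mathcal Th\|\le l^{(q-1)a}\|D^q(h-w_{\le k})\|+\|Dw\|$. This proves (11).

Next, let the $4l$ columns of $H$ be an orthonormal basis of the range of $MP_{\mathcal I}$. By (A), $MP_{\mathcal I}M\succeq cl^{-2qa}HH^T$. The $4l\times l$ matrix $H^T\Omega$ is standard Gaussian, so its smallest singular value is at least $\sqrt l/2$ with high probability. This proves (12). □

### 3.2. Bounded noise

If $h\in K$ and $\|Z^TAh\|\le\delta$, then the reduced data $0$ are compatible with both $h$ and $-h$. Hence

$$\mathcal E(Z,\delta)\ge\|h\|.\tag{13}$$

Take $h=cj^{-r}e_j$ with $j=\lceil\delta^{-1/(r+a)}\rceil$. By (4) and (5), under (6) every compression satisfies

$$\mathcal E(Z,\delta)\ge c\,\delta^{r/(r+a)}\qquad\text{for }\ \tfrac12l^{-r-a}\le\delta\le1.\tag{14}$$

The exact SVD is our benchmark.

**Lemma 4.** *Assume (A) and (B). If (6) holds and $0\le\delta\le1$, then*

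$$\mathcal E(U_l,\delta)\asymp\delta^{r/(r+a)}+l^{-r}.$$

*Moreover, $\mathcal R(U_l,\epsilon)\ge cl^{-r}$ for all $\epsilon\ge0$ and all $l\ge1$ with $\kappa l<n$.*

**Proof.** For $j=\lfloor\kappa l\rfloor+1$, condition (B) gives $U_l^TAe_j=0$. The solutions $\pm j^{-r}e_j\in K$ are thus indistinguishable in both noise models. Together with (14), this proves the lower bounds.

For the upper bound, take any $u\in K$ with $\|U_l^T(Au-b)\|\le\delta$, and let $h=u-x$. Then $\|Dh\|\le C\|Ah\|\le C(\delta+l^{-a}\|h\|)$. By (4),

$$\|h\|\le t^a\|Dh\|+Ct^{-r}\le Ct^a\delta+C(t/l)^a\|h\|+Ct^{-r}.$$

Choose $t=c(\delta+l^{-r-a})^{-1/(r+a)}\le cl$, with $c$ so small that the middle term can be absorbed. □

We can now prove the first main result.

**Theorem 1.** *Assume (A), let $0\le\delta\le1$, and let $U$ be generated by algorithm 1. With high probability, algorithm 2 satisfies*

$$\|x_\mu-x\|\le C\varphi(\delta_l)$$

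*for all $x\in K$ and all $b$ with $\|b-Ax\|\le\delta$. If (6) also holds, then with high probability*

$$\mathcal E(U,\delta)\asymp\varphi(\delta_l)\asymp\delta^{\frac r{r+a}}+\big(\delta\,l^{-(q-1)a}\big)^{\frac r{r+qa}}+l^{-r-\frac{\gamma r}{r+qa}}.\tag{15}$$

**Proof.** In this proof, $J=J(\delta_l)$. The second relation in (15) follows from (7).

*Upper bound.* Since $\Sigma V^T=U^TA$, the functional in algorithm 2 is at most $2\mu^2$ at $x$. Hence $h=x_\mu-x$ satisfies $\|h\|_{r,p}\le C$ and $\|U^TAh\|\le3\delta_l$. By (11), $\|\mathcal Th\|\le C\delta_l$. As $\tau$ is decreasing,

$$\|h\|\le\|\mathcal Th\|/\tau(J)+\|h_{>J}\|\le CJ^{-r}.$$

*Lower bound.* If $J\le l$, then $\delta_l\ge l^{-r-a}$. Hence $\delta\ge\delta_l/2$, and (14) gives the claim.

Let $J>l$, so that $J^{-r-qa}l^{(q-1)a}=\delta_l$. We shall hide a spike behind the coefficients in $\mathcal I$. By (6) and (7), $6J\le n$. Fix an integer $j\in(5J,6J]$ and note that $j\notin\mathcal I$.

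With high probability, (12) holds and $\|\Omega^TMe_j\|\le C\sqrt l\,J^{-qa}$. Then there is a vector $u$ supported in $\mathcal I$ such that

$$\Omega^TMu=J^{-r}\Omega^TMe_j,\qquad \|u\|\le Cl^{qa}J^{-r-qa}=Cl^a\delta_l .$$

By (3), $U^TA(J^{-r}e_j-u)=0$. Put $\lambda=\delta/\delta_l$ and $h=J^{-r}e_j-(1-\lambda)u$. Then

$$\|U^TAh\|=\lambda\|U^TAu\|\le C\lambda l^{-a}\|u\|\le C\delta .$$

Since $(1-\lambda)\delta_l=l^{-r-a-\gamma}$, (4) gives

$$\|h\|_{r,p}\le C+Cl^{r+\gamma}(1-\lambda)\|u\|\le C.$$

Finally, $\|h\|\ge J^{-r}$. It remains to apply (13) to a small constant multiple of $h$. □

For $\delta\le l^{-r-a}$, (15) reduces to (2). For larger $\delta$, both factorizations attain the order $\delta^{r/(r+a)}$. With bounded noise, the RSVD therefore improves the error at every rank well below $\delta^{-1/(r+a)}$. It does not change the order of the rank needed for the full-data rate.

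**Remark 3.1.** A nonquadratic method is necessary for this gain. Since $\sum_j\|V^Te_j\|^2=l$, some $j\le2l$ satisfies $\|V^Te_j\|^2\le1/2$. Then $j^{-r}e_j\in K$ has distance at least $cl^{-r}$ from the range of $V$. That range contains all solutions of (1) and all truncated SVD solutions of the reduced system.

### 3.3. White noise

We use the notation (8) and assume $0\le\epsilon\le\epsilon_0$, so that $\eta$ is small. Then

$$1\le N\le l,\qquad N\le J\le l^{1+1/(p(r+qa))},\qquad \log J\asymp L\le C\log l.\tag{16}$$

Here $N\le J$ follows from $N^{-r}\tau(N)=\eta N^{1/p}\ge\eta\sqrt L$. The other bounds are immediate from (7) and (8).

We begin with a lower bound that holds for every compression.

**Lemma 5.** *Assume (A) and $5l\le n$. Every compression $Z$ satisfies $\mathcal R(Z,\epsilon)\ge cN^{-r-\gamma}$. If $\epsilon\ge\eta/2$, the same bound holds for estimators that see all of $b$.*

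**Proof.** Let $d=\lceil N\rceil$ if $\epsilon\ge\eta/2$, and $d=2l$ otherwise. In both cases $d\asymp N$. Let $x_j$, $d<j\le2d$, be independent $N(0,\alpha^2)$ variables with $\alpha=c_1N^{-r-1/p}$, and let the other coordinates vanish. By Markov's inequality and (4), $x\in K$ with probability at least $3/4$ if $c_1\le1$ is small enough.

Given $Z$ and the data, $x$ is Gaussian. In the first case, even if all of $b$ is observed, the precision matrix of the $d$ random coordinates is at most

$$(\alpha^{-2}+C\epsilon^{-2}N^{-2a})I\preceq C\alpha^{-2}I.$$

In the second case, the data leave at least $d-l=d/2$ directions unobserved.

In both cases, the conditional covariance has at least $d/2$ eigenvalues not smaller than $c\alpha^2$. By Anderson's inequality, a centered Gaussian measure gives a ball its largest mass when the ball is centered at zero. Any estimator therefore has error at least $c\alpha\sqrt d\asymp N^{-r-\gamma}$ with probability at least $1/2$. With probability at least $1/4$, this happens while $x\in K$, and the claim follows. □

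The second main result shows what the RSVD adds to this bound.

**Theorem 2.** *Assume (A), let $0\le\epsilon\le\epsilon_0$, and let $U$ be generated by algorithm 1. If*

$$rp\ne a(2-p)\quad\text{and}\quad rp\ne qa(2-p),\tag{17}$$

*then algorithm 3 satisfies*

$$\sup_{x\in K}\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le C\Big(\eta^{\frac{r+\gamma}{r+a+1/p}}+\varphi(\eta\sqrt L)\Big).\tag{18}$$

*If (6) holds, then, with or without (17),*

$$\mathcal R(U,\epsilon)\ge c\Big(\eta^{\frac{r+\gamma}{r+a+1/p}}+\varphi(\eta\sqrt L)\Big).\tag{19}$$

**Proof.** The two terms in parentheses are $N^{-r-\gamma}$ and $J^{-r}$. By (3), $z=M(x+\epsilon w)$ with $w=A^\dagger g$.

*Step 1: the first estimate.* Take $k=k(l_1)$ in the definition of $B$. The vector $x'=x+\epsilon w_{\le k}$ is feasible in step 1 of the algorithm, and $f:=z-Mx'=\epsilon Bg$. By minimality,

$$\|\Omega_1^TM(x^1-x')\|\le2\|\Omega_1^Tf\|.$$

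By (10), lemma 1 and the independence of $\Omega_1$ and $g$, with high probability

$$\|f\|\le C\epsilon\,l^{1/2-(q-1)a},\qquad \|\Omega_1^Tf\|\le C\sqrt l\,\|f\|.$$

Apply lemma 2 to $\Omega_1$ and $x^1-x'$. It follows that $\Delta=z-Mx^1$ satisfies

$$\|\Delta\|\le C\big(\|f\|+l^{-r-qa-\gamma}\big)\le C\eta\,l^{1/2-(q-1)a}\tag{20}$$

on an event $\mathcal G$ of high probability that is determined by $\Omega_1$ and $g$.

*Step 2: the error in each coordinate.* Put $\xi=y-x$ and $s_j=\eta/\tau(j)$. Then

$$\xi=\epsilon w+M^{-1}(l_2^{-1}\Omega_2\Omega_2^T-I)\Delta .$$

By (5), $\epsilon w_j$ is Gaussian with standard deviation at most $C\epsilon j^a\le Cs_j$.

Condition on $\Omega_1$ and $g$. The $j$th coordinate of the second term is the mean of the independent centered variables

$$\langle\omega,M^{-1}e_j\rangle\langle\omega,\Delta\rangle-\langle M^{-1}e_j,\Delta\rangle,$$

where $\omega$ runs over the columns of $\Omega_2$. On $\mathcal G$, their subexponential norms are at most $Cj^{qa}\|\Delta\|\le C\sqrt l\,s_j$. Bernstein's inequality [19, theorem 2.8.1] now gives

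$$\mathbb P(\mathcal G,\ |\xi_j|>ts_j)\le4\exp\big(-c\min\{t^2,t\sqrt l\}\big),\qquad t\ge0.\tag{21}$$

In particular, $\mathbb E[1_{\mathcal G}\xi_j^4]\le Cs_j^4$.

Choose $C_1$ with $cC_1^2\ge4qa+4$, where $c$ is the constant in (21). By (16), $C_1\sqrt{\log(J/N)}\le\sqrt l$ for $l\ge l_0$. Put $s_*=\eta N^a$. Then $s_j\le s_*$ for $j\le N$, and $s_j\le s_*(j/N)^{qa}$ for $j>N$. For $N<j\le J$, (21) and the Cauchy–Schwarz inequality yield

$$\mathbb E\big[1_{\mathcal G}(|\xi_j|-\theta_j)_+^2\big]\le Cs_j^2(N/j)^{2qa+2}\le Cs_*^2(N/j)^2 .$$

These terms, together with $\mathbb E[1_{\mathcal G}\xi_j^2]$ for $j\le N$, sum to at most $CNs_*^2=CN^{-2(r+\gamma)}$.

*Step 3: the thresholding error.* For $N<j\le J$, the thresholded value differs from $x_j$ by at most

$$\min\{|x_j|,2\theta_j\}+(|\xi_j|-\theta_j)_+ .$$

The second term was treated in step 2. The square of the first is at most $|x_j|^p(2\theta_j)^{2-p}$. Let $j_\nu$ be the largest index in $\Lambda_\nu\cap(N,J]$, for those levels where this set is nonempty. Summing over the levels gives

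$$\sum_{N<j\le J}\min\{x_j^2,4\theta_j^2\}\le C\sum_\nu\Phi(j_\nu)\big(\log(j_\nu/N)\big)^{1-p/2},\qquad \Phi(t)=t^{-rp}\Big(\frac\eta{\tau(t)}\Big)^{2-p}.\tag{22}$$

By (8),

$$\Phi(N)=N^{-2(r+\gamma)},\qquad \Phi(J)L^{1-p/2}=J^{-2r}.$$

The function $\Phi$ is a power with exponent $\beta_1=a(2-p)-rp$ for $t\le l$, and with exponent $\beta_2=qa(2-p)-rp>\beta_1$ for $t\ge l$. By (17), $\beta=\min\{|\beta_1|,|\beta_2|\}$ is positive. Checking the three possible sign patterns of $(\beta_1,\beta_2)$, we find

$$\Phi(t)\le\Phi(N)(N/t)^\beta+\Phi(J)(t/J)^\beta,\qquad N\le t\le J.$$

Hence (22) is at most $C(N^{-2(r+\gamma)}+J^{-2r})$.

The coordinates $j>J$ contribute at most $CJ^{-2r}$ by (4). The final projection does not increase the error, and it bounds the error by $C$ outside $\mathcal G$. That event therefore contributes at most $Ce^{-cl}\le CN^{-2(r+\gamma)}$. This proves (18).

*Step 4: the lower bound.* By lemma 5, it remains to show that $\mathcal R(U,\epsilon)\ge cJ^{-r}$. Let $j$ be uniform on the set $\mathcal J$ of integers in $(5J,6J]$, and let $\theta=c_2J^{-r}$. We use Fano's inequality [20, section 15.3] in the following form. Suppose that the laws of the data, given $j$, have average Kullback–Leibler divergence at most $\bar d$ from one fixed law. Then any guess of $j$ is wrong with probability at least $1-(\bar d+\log2)/\log|\mathcal J|$.

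Suppose first that $J\le l$. Then $\eta\sqrt L=J^{-r-a}\ge l^{-r-a}$, so $\epsilon\ge\eta/2$ by (16). Take $x=\theta e_j$. Even if all of $b$ is observed, the divergence from the law of pure noise is

$$\frac{\theta^2\|Ae_j\|^2}{2\epsilon^2}\le Cc_2^2L .$$

Now suppose that $J>l$. Take $x=\theta e_j+u$, where $u$ is supported in $\mathcal I$ and has independent $N(0,\alpha^2)$ entries there, with $\alpha=c_1l^{-r-1/p}$. Fix $c_1$ so small that $x\in K$ with probability at least $0.9$ for all small $c_2$. This is possible by (4).

Given $\Omega$ and $j$, the vector $\Omega^Tz$ is Gaussian with mean $\theta\Omega^TMe_j$ and covariance

$$\Gamma=\Omega^TM\big(\alpha^2P_{\mathcal I}+\epsilon^2(A^TA)^{-1}\big)M\Omega\succeq c\,l^{2a}\eta^2\,\Omega^TMP_{\mathcal I}M\Omega,$$

where we used (5). By (12) and Markov's inequality, with probability at least $0.9$ the matrix $\Omega$ satisfies

$$\Gamma\succeq c\,\eta^2l^{1-2(q-1)a}I,\qquad \frac1{|\mathcal J|}\sum_{j\in\mathcal J}\|\Omega^TMe_j\|^2\le C\,l\,J^{-2qa}.$$

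For such $\Omega$, the average divergence from $N(0,\Gamma)$ is at most

$$C\theta^2J^{-2qa}l^{2(q-1)a}/\eta^2=Cc_2^2L .$$

In both cases $\log|\mathcal J|\asymp L$. For small $c_2$, every guess of $j$ is therefore wrong with probability at least $0.45$. An estimate with error less than $\theta/2$ identifies $j$ as its largest coordinate in $\mathcal J$. Thus, with probability at least $0.35$, we have $x\in K$ and an error of at least $\theta/2$. This proves (19). □

If (17) fails, $\Phi$ still attains its maximum over $[N,J]$ at an endpoint. Then (22) shows that (18) holds with an additional factor $L$.

**Corollary 1.** *Assume (A) and (6), and let $0\le\epsilon\le\epsilon_0$.*

*(i) If (B) and (17) hold, then $\mathcal R(U,\epsilon)\le C\,\mathcal R(U_l,\epsilon)$.*

*(ii) If $rp>qa(2-p)$, then*

$$\mathcal R(U,\epsilon)\asymp\inf_Z\mathcal R(Z,\epsilon)\asymp\epsilon^{\frac{r+\gamma}{r+a+1/p}}+l^{-r-\gamma}.$$

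*For $\epsilon>0$ and $l=l_*:=\lceil\epsilon^{-1/(r+a+1/p)}\rceil$, this is also the order of the minimax error with all of $b$. Under (B), the exact SVD attains that order only if its rank is at least $c\,l_*^{1+\gamma/r}$.*

*(iii) If $rp\le qa(2-p)$, then $\mathcal R(U,0)/\inf_Z\mathcal R(Z,0)\to\infty$ as $l\to\infty$.*

**Proof.** (i) By lemma 5, $\mathcal R(U_l,\epsilon)\ge cN^{-r-\gamma}$. Also $\mathcal R(U_l,\epsilon)\ge cJ^{-r}$. This follows from step 4 above if $J\le l$, and from lemma 4 if $J>l$. Now apply (18).

(ii) Here $\beta_1<\beta_2<0$, so

$$J^{-2r}=\Phi(J)L^{1-p/2}\le N^{-2(r+\gamma)}(N/J)^\beta L .$$

Comparing $t^{-r}\tau(t)$ at $t=N$ and $t=J$ gives $(J/N)^{r+qa}\ge N^{1/p}/\sqrt L$. Thus $J/N$ is at least a positive power of $1/\eta$, and $J^{-r}\le CN^{-r-\gamma}$. Theorem 2 and lemma 5 give the displayed formula.

For $l=l_*$ we have $\epsilon\ge\eta/2$, so lemma 5 also applies to the full data. The hypothesis $rp>qa(2-p)$ is equivalent to $\gamma<r/(p(r+qa))$, so (6) gives $n\ge l_*^{1+\gamma/r}$. If the exact SVD of rank $l'$ has error at most $Cl_*^{-r-\gamma}$, lemma 4 shows that either $\kappa l'\ge n$ or $(l')^{-r}\le Cl_*^{-r-\gamma}$. In both cases $l'\ge c\,l_*^{1+\gamma/r}$.

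(iii) Now $r/(p(r+qa))\le\gamma$, so (19) gives

$$\mathcal R(U,0)\ge c\,l^{-r-\gamma}(\log l)^{r/(2(r+qa))}.$$

On the other hand, fix a realization of $\Omega$ for which lemma 2 holds with $q=0$. Let $Z$ span the range of $(A^\dagger)^T\Omega$. The exact data $Z^TAx$ determine $\Omega^Tx$, and any $u\in K$ with $\Omega^Tu=\Omega^Tx$ satisfies $\|u-x\|\le Cl^{-r-\gamma}$. □

**Remark 3.2.** The lower bounds use only the last two inequalities in (4) and the quasi-triangle inequality. These also hold for the larger quasi-norm $(\sum_jj^{rp}|x_j|^p)^{1/p}$. Both theorems therefore remain true for its unit ball, with this quasi-norm as the penalty in algorithm 2. For $p=1$ this is the usual weighted $\ell_1$ penalty.

## 4. Examples and comparisons

We illustrate the theorems with one family of matrices. The numbers below are evaluations of the proved rates; no numerical experiments are reported.

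**Example 1** (periodic deconvolution). Consider a circulant matrix whose eigenvalue at frequency $\omega$ has modulus of order $(1+|\omega|)^{-a}$. Let $A$ represent it in an orthonormal band-limited wavelet basis, such as the discrete Meyer basis, in which level $\nu$ contains only frequencies with $1+|\omega|\asymp2^\nu$.

Each dyadic frequency band meets a bounded number of levels, and conversely. Hence $\|Mu\|\asymp\|D^qu\|$ for every $q$. The $i$th singular vector contains only frequencies with $1+|\omega|\asymp i$. Thus (B) holds, and (A) holds whenever $(q-1)a>1/2$.

For exact data, the errors have the form $l^{-e}$ with the following exponents:

- $e=r$ for the exact SVD;
- $e=r+\gamma r/(r+qa)$ for $\mathcal E(U,0)$;
- $e=r+\min\{\gamma,\ r/(p(r+qa))\}$ for $\mathcal R(U,0)$, up to a power of $\log l$;
- $e=r+\gamma$ for the best compression.

The difference between $\mathcal E$ and $\mathcal R$ is the usual one between uniform and Monte Carlo recovery; compare [9]. Table 1 lists the exponents for $a=1$, the degree of ill-posedness of numerical differentiation.

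**Table 1.** Exponents $e$ for exact data and $a=1$. Larger is better.

| $(r,p)$ | Exact SVD | $q=4$, $\mathcal E$ | $q=4$, $\mathcal R$ | $q=2$, $\mathcal E$ | $q=2$, $\mathcal R$ | Best compression |
|---|---|---|---|---|---|---|
| $(1/2,\,1)$ | $1/2$ | $5/9$ | $11/18$ | $3/5$ | $7/10$ | $1$ |
| $(1/2,\,1/4)$ | $1/2$ | $8/9$ | $17/18$ | $6/5$ | $13/10$ | $4$ |
| $(5/2,\,1)$ | $5/2$ | $35/13$ | $75/26$ | $25/9$ | $3$ | $3$ |

In Meyer wavelets, the first row corresponds to the Besov class that contains the functions of bounded variation. The second class is sparser and still contains piecewise smooth functions with finitely many jumps. There the two-pass RSVD more than doubles the exponent of the exact SVD.

In the third row, the two-pass RSVD is an optimal compression for $\mathcal R$, and one power iteration destroys this optimality. Under white noise it retains the full-data rate $\epsilon^{2/3}$ at a rank of order $\epsilon^{-2/9}$. The exact SVD needs a rank of order at least $\epsilon^{-4/15}$.

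## 5. Concluding remarks

We have determined how accurately a sparse solution can be recovered from the reduced data of the randomized SVD, under a link condition with polynomial decay. When the singular vectors are localized in scale, these data are at least as informative, in order, as those of the exact SVD. They are strictly more informative when the noise is small. The accuracy of the low-rank approximation is therefore not a reliable guide for sparse regularization: power iterations improve the approximation but can worsen the reconstruction rate.

The algorithms assume that $r$, $p$ and the noise level are known, and the analysis does not cover exponentially decaying singular values. It also remains open whether, for general $A$, the white-noise rate can be attained from the reduced system alone, without the solve with $M$ in algorithm 3.
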